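\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\critic}{\texttt{critic}}

\title{Curious Critic: when a restart distribution\\ makes policy search provable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restart distribution that covers a good policy is the standard hypothesis behind global guarantees in policy learning. Outside the tabular case, these guarantees usually also require a policy class that is closed under improvement, or a model of the value function. We ask when coverage is enough to compete with the best covered policy of an \emph{arbitrary} class, for a learner that can return to states it has already seen.
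We introduce \emph{Curious Critic}, an exponential-weights method that rewards a policy for being badly predicted at the restart states. Its sample complexity is polynomial in the mismatch coefficient of the comparator and independent of the number of states. It applies to every MDP of bounded \emph{width}, a family that contains Block MDPs, low-rank MDPs, and environments with arbitrary action-independent Markov noise, such as a noisy TV. The bound is linear, up to logarithms, in the \emph{dual} VC dimension of the policy class, which is polynomial for linear policies and ReLU networks.
We then prove that this linear dependence is necessary for every policy class. In particular, there are MDPs in which random play covers all policies within a factor $4$, and yet finding a good policy among $N$ candidates takes $\Omega(N)$ samples at horizon $2\log_2N+1$.
\end{abstract}

\section{Introduction}

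Policy learning searches a class $\Pi$ of policies for one with high return. Since the work of Kakade and Langford \cite{KL02}, its theory has been organized around a \emph{restart distribution} $\mu$ and the \emph{mismatch coefficient} $\|d^{\pi^*}/\mu\|_\infty$, which measures how well $\mu$ covers the states visited by a good policy $\pi^*$. For a tabular parameterization, a small mismatch gives global convergence of policy gradient methods \cite{AKLM21}. This suggests a two-stage plan: explore in order to obtain $\mu$, and then optimize. Curious Explorer, by Miani, Parton and Romito \cite{MPR21}, is an instance of this plan.

In a large state space, the second stage is itself in question. The classical guarantees assume that $\Pi$ can represent the greedy improvement of its own members, or that value functions are well approximated \cite{KL02,BKNS03,AKLM21}. These are assumptions on the unknown environment, and a network designed only to express a good policy has no reason to satisfy them. One would like the guarantee that is routine in supervised learning: do as well as the best member of the class, whatever the class is. This is called \emph{agnostic} policy learning.

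Krishnamurthy, Li and Sekhari \cite{KLS25} showed that restarts alone do not give such a guarantee. Nor does the ability to reset to visited states alone. With both, which they call \emph{hybrid resets}, they obtained a polynomial bound for Block MDPs, provided that $\mu$ dominates every one-step transition. That condition is much stronger than bounded mismatch. Moreover, a Block MDP must count all temporally correlated information in its latent state, so a single television playing in the background makes the bound vacuous.

In this paper we determine, up to polynomial factors in the other parameters, how the policy class affects the cost of agnostic learning with hybrid resets in such environments.

\section{Original contribution}

Our first contribution is an algorithm, \emph{Curious Critic}. It uses a subroutine that looks at one state and predicts the values of all policies from that state. The subroutine has to be accurate only \emph{on average} over a given distribution on policies, so it may be completely wrong about the best one. Theorem \ref{thm:reduction} shows that a restart distribution turns this weak guarantee into global optimality. If a covered policy is underestimated, then its predicted values violate the Bellman equation at the restart states. We can measure this violation for all policies at once, and we use it as a bonus.

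Our second contribution is such a subroutine for every MDP of bounded width (Theorem \ref{thm:critic}). It is given no class of value functions, decoders or models. Together, the two results yield Theorem \ref{thm:main}: an agnostic guarantee with
\[
\widetilde O\big(w\cdot d\cdot D\cdot \mathrm{poly}(A,C,H,1/\epsilon)\big)
\]
samples. Here $w$ is the width, $d$ and $D$ are the primal and dual VC dimensions of $\Pi$, $A$ is the number of actions, $H$ is the horizon, and $C$ is the mismatch coefficient of the comparator alone.

The dual dimension can be as large as $|\Pi|$, and it plays no role in the sample complexity of ordinary classification. Our third contribution is that it cannot be avoided here. For \emph{every} class of dual dimension $D$, Theorem \ref{thm:lower} gives a lower bound of $\Omega(D)$ samples at horizon $O(\log D)$ and width $4$. In the hard instances $\mu$ covers all policies, inside and outside $\Pi$, within a factor $4$. Hence wide coverage and resets do not imply any bound of the form $\mathrm{poly}(A,C,H,\log|\Pi|)$, or even $2^{o(H)}\mathrm{poly}(A,C,\log|\Pi|)$.

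Finally, Theorem \ref{thm:width} shows that the assumption on the width cannot simply be dropped from the upper bound.

\section{Related Work}

Conservative Policy Iteration \cite{KL02} and \texttt{PSDP} \cite{BKNS03} use restarts to make local improvements, and need a form of policy completeness. \texttt{PC-PG} \cite{AHKS20} and Curious Explorer \cite{MPR21} construct the restart distribution, using linear features and state visitation probabilities respectively. Curious Critic (CC from now on) addresses the complementary problem: it takes $\mu$ as given, and removes the representation assumptions.

\texttt{PLHR} \cite{KLS25} is the closest earlier algorithm. It uses the same sampling model as CC, and builds a finite \emph{policy emulator} on which all policies can be evaluated. It requires a Block MDP and pushforward concentrability, that is, $P(\cdot|x,a)\le C\mu$ for all $(x,a)$. Our Lemma \ref{lem:program} is inspired by the emulator. CC needs only the mismatch of one policy and allows correlated noise, while the bound for \texttt{PLHR} does not involve the dual dimension.

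Lower bounds for agnostic learning are known with online access \cite{SDMMS21,JLRSS23}, with a simulator but no restart distribution \cite{JLRSS23,KLS25}, and with restarts but no resets \cite{KLS25,Li26}. Theorem \ref{thm:lower} allows restarts and resets together. We take from these works the device of hiding a latent state behind a random encoding.

Exogenous Block MDPs \cite{EMKAL22} formalize the noisy-TV problem \cite{BEPSDE19}. \texttt{SimGolf} \cite{MFR24} learns them with resets, given a class containing the optimal value function. As in that paper, we use resets to estimate Bellman errors at individual states. In our setting no such class is available, and the noise may affect both rewards and transitions.

Trajectory trees \cite{KMN99} evaluate all policies from shared data, at a cost exponential in $H$. \texttt{PEGASUS} \cite{NJ00} does so by fixing the random numbers of the simulator. We fix random numbers only in the analysis, through a rejection-sampling coupling of the kind used in smoothed online learning \cite{HRS21}.

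Several ingredients of CC are known. Critics that take a policy as input appear in \cite{HSPB20,FKS21}, prediction error is a classical intrinsic reward \cite{Sch91}, and the update rule is Hedge \cite{FS97}. The dual VC dimension \cite{Ass83} is combined with a minimax argument in the sample compression scheme of \cite{MY16}.

\section{Background}

We write $\Delta(Z)$ for the set of distributions on $Z$ and $t_+=\max(t,0)$. For $\nu\in\Delta(Z)$ and $f:Z\to\mathbb R$ we write $\langle\nu,f\rangle=\sum_z\nu(z)f(z)$. The notation $\widetilde O$ hides factors polylogarithmic in the displayed parameters and in $1/\delta$.

An MDP of horizon $H$ has a countable state space $\XX=\XX_1\sqcup\dots\sqcup\XX_H$, a set $\AC$ of $A\ge2$ actions, a starting distribution $\rho\in\Delta(\XX_1)$, rewards $r(x,a)\ge0$, and transitions $P(\cdot|x,a)\in\Delta(\XX_{h+1})$ for $x\in\XX_h$, $h<H$. Returns are normalized: the rewards along any trajectory, started at any state, sum to at most $1$.

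For a policy $\pi$, let $V^\pi(x)$ be its expected return from $x$, let $V^\pi(\rho)=\E_{x\sim\rho}V^\pi(x)$, and let $d_h^\pi$ be the law of its $h$-th state when started from $\rho$.

A \emph{restart distribution} is a sequence $\mu=(\mu_h)_{h\le H}$ with $\mu_h\in\Delta(\XX_h)$. A policy has \emph{mismatch at most $C$} if $d_h^\pi\le C\mu_h$ for all $h$. An exploration phase will typically leave some states poorly covered, so we also use the \emph{uncovered mass}
\[
\kappa_C(\pi):=\sum_{h=1}^H\sum_{x\in\XX_h}\big(d^\pi_h(x)-C\mu_h(x)\big)_+ .
\]

The learner has \emph{hybrid resets} \cite{KLS25}. It can draw a state from $\rho$, or from any $\mu_h$. It can also select a previously observed state $x$ and an action $a$, and receive $r(x,a)$ and a fresh draw from $P(\cdot|x,a)$. Each operation counts as one sample. The policy it returns must run without resets.

Let $\Pi$ be a class of maps $\XX\to\AC$. Consider the Boolean matrix with rows $\pi\in\Pi$, columns $(x,a)$, and entry $1$ exactly when $\pi(x)=a$.

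\begin{definition}
The \emph{primal dimension} $d$ is the largest number of columns on which the rows realize all Boolean patterns. The \emph{dual dimension} $D$ is the largest number of rows on which the columns realize all Boolean patterns.
\end{definition}

We assume $d,D\ge1$. If policies read only $b$ bits of the state, then $D\le b+\log_2A$. For greedy linear policies with $p$ features, both dimensions are $\widetilde O(pA)$. More generally, a Boolean family with $p$ real parameters that is computed by $t$ arithmetic operations and comparisons has VC dimension $O(pt)$ \cite{GJ95}. Taking either the weights or the inputs as parameters, we see that $d$ and $D$ are polynomial in the size of a ReLU network. On the other hand, the $N$ coordinate functions on $\{0,1\}^N$ have $d\le\log_2N$ and $D=N$.

\begin{definition}\label{def:width}
An MDP has \emph{width at most $w$} if there are a map $\xi$ on $\XX$, called the \emph{noise}, and distributions $K_h(\cdot|\xi)\in\Delta(\XX_{h+1})$ such that, for all $h<H$, $x\in\XX_h$ and $a\in\AC$:
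\begin{enumerate}
\item[(i)] $\xi(x')$ has the same law under $x'\sim P(\cdot|x,a)$ as under $x'\sim K_h(\cdot|\xi(x))$;
\item[(ii)] $P(x'|x,a)\le w\,K_h(x'|\xi(x))$ for all $x'$.
\end{enumerate}
\end{definition}

In words, the noise evolves on its own, and once it is fixed there are effectively $w$ places to go. The learner knows $w$, but neither $\xi$ nor $K$. There is no condition on the rewards. The main examples are the following.
\begin{itemize}
\item A Block MDP with $S$ latent states has width at most $S$. Take $\xi$ constant, and let $K_h$ be the average of the emission distributions.
\item An MDP whose transition matrices have rank $p$ has width at most $p$. Take $\xi$ constant, and let $K_h$ be the average of a barycentric spanner \cite{AK08} of the closure of the set of rows.
\item An Exogenous Block MDP with $S$ controllable states has width at most $S$, however large the noise is. Here $K_h$ advances the noise, draws the controllable state uniformly, and emits an observation. This remains true if the noise influences the controllable dynamics and the rewards.
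\end{itemize}
For constant $\xi$, the width is the pushforward coverability of \cite{AFK24}. In general, (i) implies that the law of the noise does not depend on the policy. By (ii), a restart distribution with mismatch at most $w$ for all policies then always exists.

\begin{remark}
A discounted problem, normalized as in \cite{MPR21}, is covered by truncating at the first $H$ with $\gamma^H\le\epsilon$ and setting $\mu_h=\mu$. A discounted mismatch of $C$ gives a layerwise mismatch of at most $C/((1-\gamma)\epsilon)$. Randomized policies are covered by appending a fresh random seed to each state and computing $d$ and $D$ on the enlarged space. This changes neither the width nor the mismatch.
\end{remark}

\section{Results}

All proofs are in Appendix \ref{app:proofs}.

\subsection{The search phase}

In this subsection and the next, $\Pi$ is finite.

\begin{definition}
An \emph{$\alpha$-critic} is a randomized procedure $\critic(\nu,x)$ that takes $\nu\in\Delta(\Pi)$ and an observed state $x$, and returns a function $f:\Pi\to[0,1]$ with
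\[
\E\sum_{\pi\in\Pi}\nu(\pi)\,\big|f(\pi)-V^\pi(x)\big|\le\alpha .
\]
Each call uses fresh samples, so the law of $f$ depends only on $(\nu,x)$.
\end{definition}

Maximizing the prediction of a critic does not work. In a combination lock with $N$ keys and uniform $\nu$, the constant prediction $0$ has error $1/N$ and says nothing about the right key. However, if $\mu$ covers the right key, then the critic cannot be pessimistic about it consistently. At some layer, the prediction after one step must exceed the prediction before it. Algorithm \ref{alg:cc} adds this excess to the predicted value.

\begin{algorithm}[ht]
\caption{Curious Critic}\label{alg:cc}
\begin{algorithmic}[1]
\STATE \textbf{Input:} finite class $\Pi$, procedure $\critic$, parameters $C\ge1$ and $\epsilon\in(0,1)$.
\STATE Set $J=\lceil(2CH/\epsilon)^2\rceil$, $\lambda=\epsilon/(24CH)$, $T=\lceil96CH\epsilon^{-2}\ln(2|\Pi|)\rceil$, and $\nu_1$ uniform on $\Pi$.
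\FOR{$t=1,\dots,T$}
\STATE Draw $x_0\sim\rho$ and set $g=\critic(\nu_t,x_0)$.
\FOR{$h=1,\dots,H$}
\STATE Draw $x_h\sim\mu_h$ and set $f_h=\critic(\nu_t,x_h)$.
\STATE For each $a\in\AC$, draw $y_{a,1},\dots,y_{a,J}\sim P(\cdot|x_h,a)$ and set
\[
F_{h,a}=r(x_h,a)+\frac1J\sum_{j=1}^J\critic(\nu_t,y_{a,j})\qquad\text{(the sum is omitted if $h=H$)}.
\]
\STATE Define the curiosity bonus $b_h(\pi)=\big(F_{h,\pi(x_h)}(\pi)-f_h(\pi)\big)_+$.
\ENDFOR
\STATE Set $u_t=g+C\sum_hb_h$ and $\nu_{t+1}(\pi)\propto\nu_t(\pi)\exp(\lambda u_t(\pi))$.
\ENDFOR
\RETURN $\hat\pi\sim\frac1T\sum_{t=1}^T\nu_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Let any MDP and any restart distribution be given. Run Algorithm \ref{alg:cc} with an $\alpha$-critic, where $\alpha=\epsilon/(8ACH)$. Then
\[
\E\,V^{\hat\pi}(\rho)\ \ge\ \max_{\pi\in\Pi}\big\{V^\pi(\rho)-2\kappa_C(\pi)\big\}-\epsilon .
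\]
If each call to the critic uses at most $n_c\ge1$ samples, the algorithm uses $O\big(n_cAC^3H^4\epsilon^{-4}\ln(2|\Pi|)\big)$ samples.
\end{theorem}

The mismatch is paid once, and not once per layer. The reason is that no prediction is trained on another prediction: the Bellman error is used only to decide which policies get more weight.

\subsection{The evaluation phase}

We now build a critic by regressing returns on policies. The regression class is constructed from $\Pi$ alone.

A \emph{program} with parameters $(k,M)$ has $H$ layers of $k$ nodes each. Every node is labelled with a state. Every pair of a node and an action has a reward in $\{0,\frac1M,\dots,1\}$ and, except in the last layer, a successor in the next layer. A policy $\pi$ runs on the program from the first node of the first layer, playing $\pi(y)$ at a node labelled $y$. Its \emph{score} is the sum of the rewards it collects, capped at $1$. Let $\GG\subset[0,1]^\Pi$ be the finite set of all score functions.

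The critic does not need to have seen the states that label the nodes. They stand for what it \emph{would} have seen, under the same noise, had it played differently. They are parameters to be fitted, and this is where the dual dimension enters.

\begin{algorithm}[ht]
\caption{$\critic(\nu,x)$}\label{alg:critic}
\begin{algorithmic}[1]
\STATE Set $k=\lceil w\ln(4H/\alpha)\rceil$ and $M=\lceil4H/\alpha\rceil$.
\STATE Let $q$ be the least integer with $q\ge64\,\Gamma(q)/\alpha^4$, where $\Gamma(q)=HkA\big(D\ln(q+1)+\ln(k(M+1))\big)$.
\STATE For $i=1,\dots,q$: draw $\pi_i\sim\nu$, run it once from $x$, and record its return $Y_i$.
\RETURN a minimizer of $\sum_i(f(\pi_i)-Y_i)^2$ over $f\in\conv\GG$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:critic}
If the MDP has width at most $w$ and $\Pi$ has dual dimension at most $D$, then for every $\alpha\in(0,1)$ Algorithm \ref{alg:critic} is an $\alpha$-critic. It uses $\widetilde O(wDAH^2\alpha^{-4})$ samples per call.
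\end{theorem}

Plugging this critic into CC gives our main upper bound. The class may now be infinite.

\begin{theorem}\label{thm:main}
Let $\Pi$ have primal dimension $d$ and dual dimension $D$. For all $w,C\ge1$ and $\epsilon,\delta\in(0,1)$ there is a learner that uses
\[
\widetilde O\big(w\,d\,D\,A^6C^7H^{10}\epsilon^{-9}\big)
\]
samples and has the following property. In every MDP of width at most $w$, and for every restart distribution, with probability at least $1-\delta$ it returns $\hat\pi\in\Pi$ such that
\[
V^{\hat\pi}(\rho)\ \ge\ \sup\big\{V^\pi(\rho):\ \pi\in\Pi\text{ has mismatch at most }C\big\}-\epsilon .
\]
\end{theorem}

\subsection{What coverage cannot do}

A class $\Pi$ on a set $\VV$ of \emph{views} extends to $\VV\times\TT$ by ignoring the second coordinate, which we call the \emph{tag}. The extension has the same cardinality and the same dimensions. In the next two theorems the learner sees the tags, and it may return any randomized, history-dependent policy.

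\begin{theorem}\label{thm:lower}
Let $m\ge1$, and let $\Pi$ be any class on $\VV$ with dual dimension at least $2^m$. There are a finite set $\TT$ and a family of MDPs on $\VV\times\TT$ with horizon $2m+1$, each with a restart distribution, such that in each of them:
\begin{enumerate}
\item the width is at most $4$;
\item every policy, in $\Pi$ or not, has mismatch at most $4$;
\item some $\pi\in\Pi$ has $V^\pi(\rho)=1$, and is therefore optimal from $\rho$.
\end{enumerate}
Every learner that uses at most $n$ samples satisfies $\E\,V^{\hat\pi}(\rho)\le\frac12+(n+2)2^{-m}$ in some MDP of the family.
\end{theorem}

Taking $m=\lfloor\log_2D\rfloor$ shows that the dependence on $D$ in Theorem \ref{thm:main} is optimal up to logarithms, for each class separately. For the $N=2^m$ coordinate functions, no learner improves by more than logarithmic factors on trying the policies one by one. When $A=2$, the restart distribution of these instances is, from layer $3$ on, exactly the visitation distribution of uniformly random play. A better exploration phase would therefore not help.

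The last result shows that small dimensions are not sufficient without some restriction on the dynamics.

\begin{theorem}\label{thm:width}
Let $\Pi$ consist of the $2^H$ fixed sequences of binary actions, so that $d\le H$ and $D\le\log_2(2H)$. There is a family of MDPs with restart distributions in which every $\pi\in\Pi$ has mismatch at most $2$, and some $\pi\in\Pi$ has value $1$. Every learner that uses at most $n$ samples satisfies $\E\,V^{\hat\pi}(\rho)\le\frac12+(n+2)2^{-H}$ in some MDP of the family.
\end{theorem}

\section{Limitations and future work}

Our results concern sample complexity only. Algorithm \ref{alg:cc} keeps a weight for each policy and Algorithm \ref{alg:critic} optimizes over programs, so neither runs in polynomial time as written. We have no experiments, and we have not optimized the exponents of $A$, $C$, $H$ and $1/\epsilon$.

CC needs resets, and it does not learn its restart distribution. Without further assumptions, neither restriction can be removed: each kind of access alone leads to exponential lower bounds already in Block MDPs \cite{KLS25}.

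Bounded width implies that some restart distribution covers all policies, which is the coverability condition of \cite{XFBJK23}. We do not know whether Theorem \ref{thm:main} remains polynomial when the width is replaced by coverability. Theorem \ref{thm:width} does not decide this, because its restart distribution covers only the policies in $\Pi$. Theorem \ref{thm:lower} shows that any such bound would still have to depend on the dual dimension.

\appendix
\section*{Appendix}
\section{Proofs of Theorems}\label{app:proofs}

\subsection{The search phase}

Fix a round $t$ of Algorithm \ref{alg:cc}, and let $\E_t$ denote expectation given the previous rounds. The first lemma says that $u_t$ is optimistic for every covered policy. It does not use the accuracy of the critic.

\begin{lemma}\label{lem:optimism}
For every $\pi\in\Pi$, we have $\E_t\,u_t(\pi)\ge V^\pi(\rho)-2\kappa_C(\pi)$.
\end{lemma}

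\begin{proof}
Let $\bar f(x)\in[0,1]$ be the expected value at $\pi$ of the output of $\critic(\nu_t,x)$. Put
\[
e(x)=r(x,\pi(x))+\E_{y\sim P(\cdot|x,\pi(x))}\bar f(y)-\bar f(x),
\]
where the middle term is zero in layer $H$. Then $e(x)\le2$. Telescoping along a trajectory of $\pi$ gives
\[
V^\pi(\rho)=\langle\rho,\bar f\rangle+\sum_{h=1}^H\langle d_h^\pi,e\rangle
\le\langle\rho,\bar f\rangle+C\sum_{h=1}^H\langle\mu_h,e_+\rangle+2\kappa_C(\pi).
\]
We have $\E_t\,g(\pi)=\langle\rho,\bar f\rangle$. Given $x_h$, the variable $F_{h,\pi(x_h)}(\pi)-f_h(\pi)$ has mean $e(x_h)$. By Jensen's inequality, $\E_t\,b_h(\pi)\ge\langle\mu_h,e_+\rangle$. The claim follows.
\end{proof}

The second lemma says that the optimism is small on average over $\nu_t$.

\begin{lemma}\label{lem:tight}
We have $\E_t\langle\nu_t,u_t\rangle\le\sum_\pi\nu_t(\pi)V^\pi(\rho)+\epsilon/2$.
\end{lemma}

\begin{proof}
Fix $h<H$ and let $f_{a,j}$ be the output of the critic at $y_{a,j}$. For a policy $\pi$, write $a_\pi=\pi(x_h)$. The Bellman equation for $V^\pi$ at $x_h$ gives
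\begin{align*}
b_h(\pi)\le{}&\big|f_h(\pi)-V^\pi(x_h)\big|
+\sum_{a\in\AC}\frac1J\sum_{j=1}^J\big|f_{a,j}(\pi)-V^\pi(y_{a,j})\big|\\
&+\Big|\frac1J\sum_{j=1}^JV^\pi(y_{a_\pi,j})-\E_{y\sim P(\cdot|x_h,a_\pi)}V^\pi(y)\Big| .
\end{align*}
Average over $\pi\sim\nu_t$ and take expectations. The critic is accurate at every state, so the first two terms contribute at most $\alpha$ and $A\alpha$. The third is the deviation of a mean of $J$ independent variables in $[0,1]$, and contributes at most $1/(2\sqrt J)$. For $h=H$ only the first term is present.

The function $g$ adds an error of at most $\alpha$. Since $A+2\le2A$, the total error is at most
\[
\alpha+CH\Big((1+A)\alpha+\frac1{2\sqrt J}\Big)\le2ACH\alpha+\frac{CH}{2\sqrt J}\le\frac\epsilon4+\frac\epsilon4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
We have $0\le u_t\le1+2CH\le3CH$, so $0\le\lambda u_t\le\epsilon/8$. Using $e^s\le1+s+s^2$ on $[0,1]$,
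\[
\ln\langle\nu_t,e^{\lambda u_t}\rangle\le\lambda(1+\epsilon/8)\langle\nu_t,u_t\rangle .
\]
By the update rule, the sum over $t$ of the left-hand sides equals $\ln\big(|\Pi|^{-1}\sum_\pi\exp(\lambda\sum_tu_t(\pi))\big)$. Therefore, for every $\pi$,
\[
\frac1T\sum_{t=1}^Tu_t(\pi)\le\Big(1+\frac\epsilon8\Big)\frac1T\sum_{t=1}^T\langle\nu_t,u_t\rangle+\frac{\ln|\Pi|}{\lambda T},
\]
and the last term is at most $\epsilon/4$. Take expectations and apply Lemmas \ref{lem:optimism} and \ref{lem:tight}. With $v=\E\,V^{\hat\pi}(\rho)\le1$, we get
\[
V^\pi(\rho)-2\kappa_C(\pi)\le\Big(1+\frac\epsilon8\Big)\Big(v+\frac\epsilon2\Big)+\frac\epsilon4\le v+\epsilon .
\]
Each round makes $O(HAJ)$ calls to the critic and draws $O(HAJ)$ other samples. Multiplying by $T$ gives the sample bound.
\end{proof}

\subsection{The evaluation phase}

We first show that the values of all policies at a state are close to an average of program scores. The parameters $k$ and $M$ are those of Algorithm \ref{alg:critic}.

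\begin{lemma}\label{lem:program}
If the width is at most $w$, then for every state $x$ there is $f^\circ\in\conv\GG$ with $|f^\circ(\pi)-V^\pi(x)|\le\alpha/2$ for all $\pi\in\Pi$.
\end{lemma}

\begin{proof}
Let $x\in\XX_h$. We build a random program whose first layers correspond to the layers $h,\dots,H$ of the MDP. Any remaining layers get reward zero. In layer $l$ all labels will have the same noise $\xi_l$. The nodes of layer $h$ are all labelled $x$, and $\xi_h=\xi(x)$.

Suppose that layer $l<H$ has been built. Write $K=K_l(\cdot|\xi_l)$, and let $Q$ be the law of the noise under $K$. Using fresh randomness:
\begin{enumerate}
\item draw $\xi_{l+1}\sim Q$;
\item draw the labels $X_1,\dots,X_k$ of layer $l+1$ independently from $K$ conditioned on $\xi(X_i)=\xi_{l+1}$;
\item draw $U_1,\dots,U_k$ independently and uniformly from $[0,1]$.
\end{enumerate}
For a node of layer $l$ with label $y$ and an action $a$, say that $i$ is \emph{accepted} if
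\[
U_i\le\frac{P(X_i|y,a)}{w\,K(X_i)} .
\]
The ratio is at most $1$ by Definition \ref{def:width}(ii). The successor is the first accepted node, or node $1$ if there is none. In every layer up to $H$, the reward is $r(y,a)$ rounded down to a multiple of $1/M$.

Condition on the layers up to $l$ and on $\xi_{l+1}$. For a state $x'$ with noise $\xi_{l+1}$, the probability that $X_i=x'$ and $i$ is accepted is $P(x'|y,a)/(wQ(\xi_{l+1}))$. By Definition \ref{def:width}(i), these probabilities sum to $1/w$. So some node is accepted with probability $1-(1-1/w)^k$, whatever $\xi_{l+1}$ is. In that case, the label of the successor has law $P(\cdot|y,a)$ conditioned on the noise being $\xi_{l+1}$. Averaging over $\xi_{l+1}\sim Q$, this label has law $P(\cdot|y,a)$.

Now fix $\pi$. Its node in layer $l$ is determined by the randomness used up to that layer. Hence its sequence of labels can be coupled with a true trajectory of $\pi$ from $x$, so that the two differ with probability at most $H(1-1/w)^k\le\alpha/4$. When they agree, the score and the return differ by at most $H/M\le\alpha/4$. Let $f^\circ$ be the expected score function.
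\end{proof}

We use the following standard facts \cite[Chapters 6 and 26]{SSBD14}. A family of sets of VC dimension at most $D$ has at most $(q+1)^D$ traces on $q$ points (Sauer's lemma). For $Z\subset\mathbb R^q$, let $\mathrm{Rad}(Z)=\E\sup_{z\in Z}\frac1q\sum_i\sigma_iz_i$, with independent uniform signs $\sigma_i$. Then:
\begin{itemize}
\item $\mathrm{Rad}(\conv Z)=\mathrm{Rad}(Z)\le\sqrt{2\ln|Z|/q}$ for finite $Z\subset[0,1]^q$;
\item applying an $L$-Lipschitz map to each coordinate multiplies $\mathrm{Rad}$ by at most $L$;
\item the expected supremum of true risk minus empirical risk is at most twice the expected $\mathrm{Rad}$ of the set of loss vectors.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:critic}]
Fix $\pi_1,\dots,\pi_q$. A label $y$ affects their scores only through the $A$ sets $\{i:\pi_i(y)=a\}$. By the definition of $D$ and Sauer's lemma, there are at most $(q+1)^{DA}$ possibilities for these sets. Each node also has at most $(k(M+1))^A$ choices of successors and rewards. There are $Hk$ nodes, so $\GG$ has at most $e^{\Gamma(q)}$ restrictions to the sample.

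Let $R(f)=\E(f(\pi)-Y)^2$, where $\pi\sim\nu$ and $Y$ is its return from $x$. Let $\hat R$ be the empirical risk, $\hat f$ the output, and $f^\circ$ the function of Lemma \ref{lem:program}. We have $\hat R(\hat f)\le\hat R(f^\circ)$ and $\E\hat R(f^\circ)=R(f^\circ)$. The square loss is $2$-Lipschitz on $[0,1]$, so
\[
\E R(\hat f)-R(f^\circ)\le\E\sup_{f\in\conv\GG}\big(R(f)-\hat R(f)\big)\le4\sqrt{2\Gamma(q)/q}\le\tfrac34\alpha^2 .
\]
Since $\E[Y|\pi]=V^\pi(x)$, the risk $R(f)$ equals $\sum_\pi\nu(\pi)(f(\pi)-V^\pi(x))^2$ plus a constant. It follows that
\[
\E\sum_\pi\nu(\pi)\big(\hat f(\pi)-V^\pi(x)\big)^2\le\tfrac14\alpha^2+\tfrac34\alpha^2=\alpha^2,
\]
and the Cauchy--Schwarz inequality gives the required accuracy. The number of samples is at most $qH=\widetilde O(wDAH^2\alpha^{-4})$.
\end{proof}

For the next proof we need the $\epsilon$-net theorem \cite{BEHW89}. For a family of sets of VC dimension at most $d$, an independent sample of size $O(\zeta^{-1}(d\ln(1/\zeta)+\ln(1/\delta')))$ meets every member of probability greater than $\zeta$, with probability at least $1-\delta'$.

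\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\eta=\epsilon/6$ and $\zeta=\eta/(3CH^2)$. If no policy of $\Pi$ has mismatch at most $C$, there is nothing to prove. Otherwise, fix such a policy $\pi^*$ with value within $\eta$ of the supremum.

\emph{Reduction to a finite class.} Draw $n_0=\widetilde O(d/\zeta)$ states from each $\mu_h$. Let $\Pi'$ contain one policy for each pattern of actions that $\Pi$ realizes on these states. By Sauer's lemma, $|\Pi'|\le(n_0HA+1)^d$. The dual dimension of $\Pi'$ is at most $D$.

Let $\pi'\in\Pi'$ have the same pattern as $\pi^*$. The sets $\{x:\pi(x)\ne\pi^*(x)\}$, for $\pi\in\Pi$, form a family of VC dimension at most $d$. So, with probability at least $1-\delta/3$, we have $\mu_h(\pi'\ne\pi^*)\le\zeta$ for all $h$. On this event, a trajectory of $\pi^*$ meets a disagreement with probability at most $\beta:=CH\zeta$. Coupling the two policies until the first disagreement gives $V^{\pi'}(\rho)\ge V^{\pi^*}(\rho)-\beta$ and $\kappa_C(\pi')\le H\beta$. Hence
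\[
v:=V^{\pi'}(\rho)-2\kappa_C(\pi')\ge V^{\pi^*}(\rho)-\eta .
\]

\emph{Search and validation.} Run Algorithm \ref{alg:cc} on $\Pi'$ with accuracy $\eta$, using Algorithm \ref{alg:critic} as the critic. By Theorems \ref{thm:reduction} and \ref{thm:critic}, the output has expected value at least $v-\eta$. Values lie in $[0,1]$, so its value is at least $v-2\eta$ with probability at least $\eta$. Among $\lceil\eta^{-1}\ln(3/\delta)\rceil$ independent runs, this happens at least once with probability at least $1-\delta/3$.

Evaluate each output on $\widetilde O(\eta^{-2})$ episodes from $\rho$, and return the best. By Hoeffding's inequality, all estimates are accurate to $\eta$ with probability at least $1-\delta/3$. The returned policy then has value at least $v-4\eta$, which is within $6\eta=\epsilon$ of the supremum.

With $\alpha=\eta/(8ACH)$, a call to the critic costs $\widetilde O(wDA^5C^4H^6\epsilon^{-4})$ samples. One run therefore costs $\widetilde O(wdDA^6C^7H^{10}\epsilon^{-8})$. Multiplying by the number of runs gives the stated bound, which dominates the cost of the other steps.
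\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $N=2^m$ and $H=2m+1$. We may assume $n\le N$. Choose $N$ policies on which all patterns are realized, and index them as $\pi_\theta$ by the \emph{keys} $\theta\in\Theta=\{0,1\}^m$. For each pattern $S\in\{0,1\}^\Theta$, fix a view $v_S$ and an action $a_S$ such that
\[
\pi_\theta(v_S)=a_S\iff S(\theta)=1 .
\]
A state that \emph{displays} $S$ has view $v_S$. At such a state, an action $a$ matters only through the bit $\sigma$, equal to $1$ if $a=a_S$ and to $0$ otherwise. Thus $\pi_\theta$ plays $\sigma=S(\theta)$.

\medskip\noindent\emph{Step 1: the latent dynamics.}
The controlled part of the state is a pair of bits $(j,b)$. The noise contains two tables $U_0,U_1\in\{0,1\}^\Theta$ and a \emph{nonce} $\omega\in\{1,\dots,N(N+H)^2\}$. In even layers it also contains two tables $Z_0,Z_1\in\{0,1\}^\Theta$, and in the last layer it contains a bit $c$. The variables $\omega,Z_0,Z_1,c$ are drawn afresh and uniformly whenever a state is generated. For $i=1,\dots,m$ the rules are as follows; among $j,b,U_0,U_1$, those not mentioned stay unchanged.

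\begin{center}
\begin{tabular}{llll}
\toprule
Layer & Pattern $S(\theta)$ & Effect of $\sigma$ & Noise update, for $l=0,1$\\
\midrule
$2i-1$ & $\theta_i$ & $j\leftarrow j\oplus\sigma$ & $U_l(\theta)\leftarrow U_{l\oplus\theta_i}(\theta)$\\
$2i$ & $Z_j(\theta)$ & $b\leftarrow b\oplus\sigma$ & $U_l\leftarrow U_l\oplus Z_l$\\
$2m+1$ & $b\oplus U_j(\theta)\oplus c$ & reward $1$ if $\sigma=c$ & \\
\bottomrule
\end{tabular}
\end{center}

All other rewards are zero. The restart distribution $\mu_h$ is uniform on the latent states of layer $h$. The instance with key $\theta^*$ starts with uniform noise, uniform $j$, and $b=U_j(\theta^*)$.

Let $y$ be the bit string formed by all latent variables except the nonce. The tag is $(h,\omega,y\oplus F(h,\omega))$, where $F$ is a function that belongs to the description of the instance. The tag determines the latent state, so this is a fully observed MDP. We extend it to all of $\VV\times\TT$ by letting transitions and rewards depend only on the tag. The family is indexed by $(\theta^*,F)$.

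\medskip\noindent\emph{Step 2: the three properties.}
The noise evolves independently of $(j,b)$ and of the actions. Let $K_h$ advance the noise and draw $(j,b)$ uniformly. This gives width at most $4$.

The noise updates preserve the uniform law, so under any policy the noise is uniform in each layer. Since $(j,b)$ takes four values, $d_h^\pi\le4\mu_h$ for every policy.

For the third property, and for the rest of the proof, define
\[
B(\theta)=b\oplus U_j(\theta),\qquad B'(\theta)=b\oplus U_{1\oplus j}(\theta),\qquad Z=Z_j,\qquad Z'=Z_{1\oplus j}.
\]
In these variables the rules become:
\begin{enumerate}
\item[(a)] In layer $2i-1$, the bits $B(\theta)$ and $B'(\theta)$ are exchanged if $\sigma\ne\theta_i$, and are unchanged otherwise.
\item[(b)] In layer $2i$, the tables $Z$ and $Z'$ are fresh and uniform, and only $Z$ is displayed. Then $B\leftarrow B\oplus Z\oplus\sigma$ and $B'\leftarrow B'\oplus Z'\oplus\sigma$.
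\item[(c)] In the last layer $B\oplus c$ is displayed, and the reward is $1$ exactly when $\sigma=c$.
\end{enumerate}
Under $\rho$, we have $B(\theta^*)=0$, while all other bits of $B$ and $B'$ are independent and uniform. The policy $\pi_{\theta^*}$ preserves $B(\theta^*)$ in (a) and (b). It therefore plays $c$ in (c), and has value $1$.

\medskip\noindent\emph{Step 3: removing the tags.}
Draw $\theta^*$ and $F$ uniformly. Consider the experiment made of the learner's $n$ samples, followed by one test episode of $\hat\pi$ from $\rho$. It generates at most $n+H$ states, so two of them share a nonce with probability at most $1/N$. As long as this has not happened, each tag uses a new value of $F$, and is uniform and independent of the other latent variables.

At a cost of $1/N$ in the expected test reward, we may thus assume that all tags are independent and uniform. We may also reveal the displayed patterns to the learner. The experiment is then described entirely by (a)--(c).

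\medskip\noindent\emph{Step 4: a reference experiment.}
Define a reference experiment in which all bits of $B$ and $B'$ are uniform under $\rho$. It does not depend on $\theta^*$. In its test episode, $(B,B')$ is initially uniform and independent of the training data. Rules (a) and (b) keep it uniform, conditionally on all patterns and actions in the layers before the last. So $B\oplus c$ gives no information about $c$, and the expected test reward is $1/2$.

\medskip\noindent\emph{Step 5: coupling.}
The generated states form a forest, whose roots are the draws from $\rho$ and from $\mu$. Call a state \emph{faithful} if it descends from a draw from $\rho$, or is one, and the path to it plays $\sigma=\theta_i^*$ in every odd layer $2i-1$ that it has passed. Call a state an \emph{exit} if it is not faithful but its parent is. Exits lie in even layers.

We construct the experiment with key $\theta^*$ from the reference experiment. For each root drawn from $\rho$, let $e$ be its value of $B(\theta^*)$ in the reference experiment. Use the same random choices, with two changes:
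\begin{itemize}
\item at the root, replace $B(\theta^*)$ by $0$;
\item at every exit below this root, replace $Z'(\theta^*)$ by $Z'(\theta^*)\oplus e$.
\end{itemize}
The bit $Z'(\theta^*)$ is drawn when the exit is generated, and $e$ is fixed before that. The modified bit is therefore still fresh and uniform, and the constructed experiment has the correct law.

We now compare the two experiments, by induction on the order in which states are generated. At a faithful state they differ only in $B(\theta^*)$, and by $e$. At an exit, rule (a) has moved this difference to $B'(\theta^*)$, and $Z'(\theta^*)$ also differs by $e$. Neither of these bits is displayed. By rule (b) the two differences cancel in every child of the exit, whichever action is played and however often the learner resets to it. At all other states the variables in (a)--(c) agree.

Hence the observations, actions and rewards of the two experiments coincide until a faithful state of the last layer is generated.

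The reference experiment generates at most $n+1$ states in the last layer, and each is faithful for at most one key. Since $\theta^*$ is uniform and independent of that experiment, a faithful one appears with probability at most $(n+1)/N$. With Steps 3 and 4, the average of $\E\,V^{\hat\pi}(\rho)$ over $(\theta^*,F)$ is at most $\frac12+(n+2)/N$. Some instance is no better than the average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
The matrix of $\Pi$ has $2^H$ rows and $2H$ distinct columns, which gives the bounds on $d$ and $D$.

Let $N=2^H$. The latent state in layer $h$ is a table $Y:\{0,1\}^{H-h+1}\to\{0,1\}$, hidden behind a nonce and a tag as in the previous proof. For $h<H$, action $a$ replaces $Y$ by $Y(a,\cdot)$. In the last layer it earns $Y(a)$. The restart distributions are uniform. In the instance with key $\theta^*\in\{0,1\}^H$, the starting table is uniform conditioned on $Y(\theta^*)=1$.

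The sequence $\theta^*$ has value $1$. We have $\rho\le2\mu_1$, and each fixed action maps $\mu_h$ to $\mu_{h+1}$. So every $\pi\in\Pi$ has mismatch at most $2$.

Remove the tags as in Step 3, and compare with the reference experiment in which the starting table is uniform. There the expected test reward is $1/2$. Overwriting the entry $Y(\theta^*)$ by $1$ at each root drawn from $\rho$ couples the two experiments, until the whole sequence $\theta^*$ is played from such a root. The reference experiment completes at most $n+1$ sequences, so for uniform $\theta^*$ this has probability at most $(n+1)/N$. We conclude by averaging, as before.
\end{proof}

\begin{thebibliography}{BEPSDE19}
\small

\bibitem[AFK24]{AFK24} P.~Amortila, D.~Foster, A.~Krishnamurthy. Scalable online exploration via coverability. \emph{ICML}, 2024.

\bibitem[AHKS20]{AHKS20} A.~Agarwal, M.~Henaff, S.~Kakade, W.~Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. \emph{NeurIPS}, 2020.

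\bibitem[AK08]{AK08} B.~Awerbuch, R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.

\bibitem[AKLM21]{AKLM21} A.~Agarwal, S.~Kakade, J.~Lee, G.~Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR}, 2021.

\bibitem[Ass83]{Ass83} P.~Assouad. Densit\'e et dimension. \emph{Ann. Inst. Fourier}, 1983.

\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.

\bibitem[BEP+19]{BEPSDE19} Y.~Burda, H.~Edwards, D.~Pathak, A.~Storkey, T.~Darrell, A.~Efros. Large-scale study of curiosity-driven learning. \emph{ICLR}, 2019.

\bibitem[BKNS03]{BKNS03} J.~A. Bagnell, S.~Kakade, A.~Ng, J.~Schneider. Policy search by dynamic programming. \emph{NIPS}, 2003.

\bibitem[EMK+22]{EMKAL22} Y.~Efroni, D.~Misra, A.~Krishnamurthy, A.~Agarwal, J.~Langford. Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847; \emph{ICLR}, 2022.

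\bibitem[FKS21]{FKS21} F.~Faccio, L.~Kirsch, J.~Schmidhuber. Parameter-based value functions. \emph{ICLR}, 2021.

\bibitem[FS97]{FS97} Y.~Freund, R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 1997.

\bibitem[GJ95]{GJ95} P.~Goldberg, M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.

\bibitem[HRS21]{HRS21} N.~Haghtalab, T.~Roughgarden, A.~Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.

\bibitem[HSPB20]{HSPB20} J.~Harb, T.~Schaul, D.~Precup, P.-L. Bacon. Policy evaluation networks. arXiv preprint, 2020.

\bibitem[JLR+23]{JLRSS23} Z.~Jia, G.~Li, A.~Rakhlin, A.~Sekhari, N.~Srebro. When is agnostic reinforcement learning statistically tractable? \emph{NeurIPS}, 2023.

\bibitem[KL02]{KL02} S.~Kakade, J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

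\bibitem[KLS25]{KLS25} A.~Krishnamurthy, G.~Li, A.~Sekhari. The role of environment access in agnostic reinforcement learning. \emph{COLT}, 2025. Full version: arXiv:2504.05405.

\bibitem[KMN99]{KMN99} M.~Kearns, Y.~Mansour, A.~Ng. Approximate planning in large POMDPs via reusable trajectories. \emph{NIPS}, 1999.

\bibitem[Li26]{Li26} G.~Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

\bibitem[MFR24]{MFR24} Z.~Mhammedi, D.~Foster, A.~Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.

\bibitem[MPR21]{MPR21} M.~Miani, M.~Parton, M.~Romito. Curious Explorer: a provable exploration strategy in policy learning. arXiv:2106.15503, 2021.

\bibitem[MY16]{MY16} S.~Moran, A.~Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM}, 2016.

\bibitem[NJ00]{NJ00} A.~Ng, M.~Jordan. PEGASUS: a policy search method for large MDPs and POMDPs. \emph{UAI}, 2000.

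\bibitem[Sch91]{Sch91} J.~Schmidhuber. A possibility for implementing curiosity and boredom in model-building neural controllers. \emph{From Animals to Animats}, 1991.

\bibitem[SDM+21]{SDMMS21} A.~Sekhari, C.~Dann, M.~Mohri, Y.~Mansour, K.~Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. \emph{NeurIPS}, 2021.

\bibitem[SSBD14]{SSBD14} S.~Shalev-Shwartz, S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[XFB+23]{XFBJK23} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, S.~Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.

\end{thebibliography}

\end{document}
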